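# Limits of Learning from Group Comparisons: Nuclear Norm Regularization Can Need Quadratically Many Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank models of player interactions aim to predict team games from far fewer than the $n^2$ results that a full interaction matrix requires. We show that the nuclear norm estimator of Li, Cheng, Fujii, Hsieh and Hsieh does not achieve this in the worst case. For every fixed team size $L\ge3$ we construct a rank-one league, with latent factors of very unequal sizes, in which games are uniformly random and outcomes are noiseless. With the hinge, squared hinge or logistic loss, and for all positive regularization parameters, the estimator mispredicts a constant fraction of games when it is trained on between $n\log^{11}n$ and $cn^2$ of them. The constants are small and depend on $L$.

The order $n^2$ is tight. In contrast, any rank-one model that fits the data needs only $O(n)$ games. For teams of two and fixed rank, the hinge estimator succeeds with $n\log^2n$ games. Under explicit bounds on the fitted norm, we extend the lower bound to all calibrated convex losses, to flipped outcomes and to the factorized estimator.

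## 1 Introduction

Team games leave large archives of wins and losses, and a matchmaking service would like to use them to forecast line-ups that have never met. Classical rating systems give each player one number and add these numbers within a team [2, 3]. Li et al. [1] added a term for every pair of teammates. Since $n$ players have about $n^2$ pairs, they proposed a low-rank form, Factorization HOI, and analyzed it through nuclear norm regularization.

Their guarantee for binary outcomes has two parts. One is an estimation term that grows with the nuclear norm. The other is the excess surrogate risk of the fitted model, which they expect to be small. Whether low rank allows both to be small at once is left open. We ask two questions:

- If the interactions have low rank, the games are random and the outcomes are noiseless, can the estimator always be tuned to learn from $o(n^2)$ games?
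- If not, does it help to change the convex loss, to use the factorized form, or to collect more games?

The first answer depends on the team size. It is yes for teams of two (Theorem 3) and no for every larger fixed size, already at rank one (Theorem 1). So for $L\ge3$ and a small constant target error, the worst-case sample complexity has the same order as that of a model with no low-rank structure.

For the second question, Theorem 2 shows that the error persists for every calibrated convex loss in three explicit regimes of norm, rank and sample size. In our league, a small constant hinge risk requires nuclear norm $2^{\Theta(n^2)}$. Up to the constant in the exponent, this is the cost of predicting every possible game correctly.

## 2 Problem Setting

Fix the team size $L$. A *game* $x=(I,J)$ is a uniformly random ordered pair of disjoint $L$-subsets of $[n]$. As in [1], a *model* consists of $w\in\mathbb R^n$ and $M\in\mathbb R^{n\times n}$, with team scores and predictions

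$$s(I)=\sum_{j\in I}w_j+\sum_{i,j\in I}M_{ij},\qquad f_{w,M}(x)=s(I)-s(J).\tag{1}$$

A *league of rank $k$* is a model with $M=V^\top V$, $V\in\mathbb R^{k\times n}$, whose prediction is never zero. The sign of that prediction is the true outcome $y(x)$. The error of a predictor $f$ is $R(f)=\mathbb P(yf\le0)$.

We observe $T$ independent games $x_t$ with outcomes $o_t$ of one of two kinds:

- Clean comparisons: $o_t=y(x_t)$.
- Noisy comparisons: each sign is flipped independently with a fixed probability $\rho<1/2$.

We write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for averages over the sample, and $\hat R_\ell(f)=\hat{\mathbb E}\,\ell(of)$. A loss $\ell:\mathbb R\to[0,\infty)$ is *calibrated* if it is convex and differentiable at $0$ with $\ell'(0)<0$ [9]. Examples are the hinge loss $(1-z)_+$, its square, the logistic loss $\log(1+e^{-z})$ and the squared loss $(1-z)^2$.

Up to rescaling of the parameters, the three estimators in [1] are

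$$\min_{w,M}\ \hat R_\ell(f_{w,M})+\tfrac{\lambda_w}2\|w\|_2^2+\lambda_V\|M\|_*,\tag{2}$$

$$\min_{w,M}\ \hat R_\ell(f_{w,M})\quad\text{subject to}\quad\|w\|_2\le\mathcal W,\ \ \|M\|_*\le\mathcal M,\tag{3}$$

$$\min_{w,\ V\in\mathbb R^{k\times n}}\ \hat R_\ell(f_{w,V^\top V})+\tfrac{\lambda_w}2\|w\|_2^2+\lambda_V\|V\|_F^2.\tag{4}$$

A minimizer always means a global one. Unless stated otherwise, $C$ denotes constants that depend only on $L$, and $o(1)$ refers to $n\to\infty$.

## 3 Related Work

**Nuclear norm learning.** The closest work is [1], which proves upper bounds for (3). For matrix completion with nuclear norm $O(n)$, nearly linearly many uniform samples suffice [4, 5]. With a bounded Lipschitz loss, $O(n^{3/2})$ samples suffice under any distribution [7]. Salakhutdinov and Srebro [6] showed that a non-uniform distribution can force $\Omega(n^{4/3})$ samples.

Low sign-rank need not give a small norm at unit margin [4, 8], but these separations use growing rank. Spiky matrices can defeat every estimator under squared error [5], whereas our league is statistically easy. We know of no earlier quadratic lower bound with constant rank, uniform sampling and clean binary outcomes.

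**Convex surrogates.** Long and Servedio [10] showed that random label noise defeats convex potential minimization on a specially built distribution. Ben-David et al. [11] gave lower bounds for convex surrogates in the agnostic setting. Theorem 1 uses no noise and has no control over the distribution of games.

**Other related work.** Forcing large weights by repeated doubling is classical; see Håstad [12]. Running through index pairs in lexicographic order, to obtain $n^2$ doublings, follows an idea of Podolskii [13]. Those results concern exact representation. Diakonikolas and Servedio [14] obtain exponential weights at error $1/(n+2)$ under a tailored distribution. On the uniform Boolean cube, by contrast, quadratic threshold functions have approximators of polynomial weight at any constant error [15]. Our uniform convergence argument splits a matrix into a low-rank part and a remainder, as in [16].

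## 4 Limits of exploiting higher order information

In a team of three, a star interacts separately with each teammate. A second good teammate therefore adds about as much as the first. If the next better star needs only one good teammate to win, every accurate pairwise model must double its scale from one star to the next.

Very strong stars can be rare, so ignoring them costs little accuracy. However, a convex loss charges for the size of a mistake, and the sizes grow faster than the frequencies fall.

### 4.1 A Rank-One League with Rare Stars

Fix a small $p>0$. Put $r_0=\lfloor n^{1/4}\rfloor$ and $m=\lfloor pn/6\rfloor$. The *star league* has three kinds of players.

- **Tiered stars.** For $0\le r\le r_0$, tier $r$ contains $\lfloor pn/(r+1)^2\rfloor$ players with factor $v_j=4^r$.
- **Reserve stars.** For each $i\in[m]$ there are two players with factor $4^{r_0+mi}$ and four with factor $4^i$.
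- **Regular players.** Every other player $j$ has a style $\xi_j\in\{-1,0,1\}$ with $\xi_j\equiv j\pmod 3$, and factor $v_j=\varepsilon^2\xi_j$.

There are at most $3pn$ stars, and we give them the largest indices. Set $M^*=vv^\top$ and $w_j^*=\varepsilon^3(j+2^{-j})-v_j^2$. The true score of a team is $2S_1+2\varepsilon^2S_2+\varepsilon^3S_3+O(\varepsilon^4)$, where

$$S_1=\sum_{\text{stars }i<j}v_iv_j,\qquad S_2=\Big(\sum_{\text{stars }i}v_i\Big)\Big(\sum_{\text{regular }j}\xi_j\Big),\qquad S_3=\sum_j(j+2^{-j}),$$

and all sums run over the team. Distinct teams have distinct $S_3$. We take $\varepsilon>0$ so small that every game is decided by comparing $(S_1,S_2,S_3)$ lexicographically.

### 4.2 Sample Complexity Analysis. How few games are too few?

The first lemma concerns an arbitrary model, however it was obtained. All proofs are in the appendix.

**Lemma 1.** *Let $L\ge3$, $K\ge1$ and $0<p\le1/(12LK)$. There is $c>0$ such that the following holds in the star league for all large $n$. Suppose $f=f_{w,M}$, $\tau>0$ and $\zeta\ge0$ satisfy*

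- *(a) $\mathbb P(|f|\ge\tau)\ge1/K$;*
- *(b) $\mathbb P(yf<-t\tau)\le Kt^{-1/2}+\zeta$ for all $t>0$;*
- *(c) $R(f)\le c$.*

*Then $\|M\|_*$ and $\max_x|f(x)|$ are both at least $\tau2^{H-5}$ for every integer $1\le H\le r_0$ with $\zeta H^5\le c$. If $\zeta\le n^{-2L}/2$, the same holds for $H=r_0+m^2$.*

Condition (a) says that the model has scale $\tau$, and (b) says that much larger mistakes are uncommon. We show that minimizing a convex loss enforces both. Moreover, with fewer than $cn^2$ games, memorizing the difficult ones takes far less norm than the lemma demands. This gives the main result.

**Theorem 1.** *(Lower bound for clean comparisons). For every $L\ge3$ there are $p,c>0$ with the following property. Suppose that:*

- *$n$ is sufficiently large and $n\log^{11}n\le T\le cn^2$;*
- *$T$ clean comparisons from the star league are observed;*
- *$\ell$ is the hinge, squared hinge or logistic loss.*

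*Then with probability at least $0.98$, simultaneously for all $\lambda_w\ge0$ and $\lambda_V>0$, every minimizer of (2) has $R(f)\ge c$. The same holds, for all $\mathcal W$ and $\mathcal M$, for every minimizer of (3) that has least nuclear norm among the minimizers.*

Because the statement is simultaneous in the parameters, it also covers parameters chosen by cross validation.

**Theorem 2.** *(Lower bound for general losses and noisy comparisons). Let $L\ge3$, let $\ell$ be calibrated and let $\rho\in[0,1/2)$. There are $\delta,p_0>0$, and for each $p\in(0,p_0]$ a constant $c>0$, with the following property. Fix $A>0$, let $n$ be sufficiently large, and observe $T\ge n\log^{11}n$ games from the star league. With probability at least $0.99$, every minimizer of (2), (3) or (4), for any parameters, has $R(f)\ge c$ provided that one of these conditions holds:*

- *(i) $T\le n^{4L+3}$ and $\|M\|_*\le\delta\sqrt{nT}$;*
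- *(ii) $\operatorname{rank}M\le T/(n\log^{11}n)$ and $\|M\|_*\le n^A$;*
- *(iii) $T\ge n^{4L+3}$, and either $\|M\|_*\le2^{cn^2}$ or $\rho>0$.*

A minimizer of (4) has $\|M\|_*=\|V\|_F^2\le\ell(0)/\lambda_V$. So case (ii) covers the factorized estimator at any fixed $k$ whenever $\lambda_V\ge n^{-O(1)}$.

Case (iii) shows that under any fixed positive noise level, all three estimators keep a constant error as $T\to\infty$. The proof of the noisy guarantee in [1] assumes that the best surrogate risk in the class is nearly optimal. That assumption therefore cannot be dropped.

## 5 Matching Upper Bounds

**Theorem 3.** *(Upper bounds for clean comparisons). Consider any league of rank $k$, with clean comparisons and $n$ large. Each statement below holds with probability at least $0.98$.*

1. *Some $M$ with $\|M\|_*\le2^{Cn^2}$ has $yf_{0,M}\ge1$ on every game. With the hinge loss and small enough $\lambda_V>0$, every minimizer of (2) has $R(f)\le Cn/\sqrt T$.*
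2. *Every model of rank at most $k$ that predicts all training games correctly has $R(f)\le C\sqrt{nk/T}$.*
3. *Let $L=2$, fix $k$ and $\epsilon>0$, and let $T\ge n\log^2n$. With the hinge loss, any $\lambda_w\ge0$ and $\lambda_V=\lambda/n$ for a suitable $\lambda=\lambda(k,\epsilon)$, every minimizer of (2) has $R(f)\le\epsilon$.*

Parts 1 and 2 are standard. They show that the order $n^2$ in Theorem 1 is tight, and that it exceeds the statistical requirement by a factor of order $n$. Part 3 shows that the condition $L\ge3$ is necessary. The same jump appears in the norm.

**Corollary 1.** *For $L=2$, fixed rank and fixed $\epsilon>0$, hinge risk $\mathbb E(1-yf)_+\le\epsilon$ is attainable with $\|M\|_*=O(n)$. For $L\ge3$, in the star league with fixed $p\le1/(24L)$ and for every small enough fixed $\epsilon$, the least nuclear norm that attains it is $2^{\Theta(n^2)}$, even with $w$ unrestricted.*

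## 6 Conclusions

For teams of three or more, low-rank interactions do not by themselves make nuclear norm regularization sample efficient on wins and losses. Any subquadratic guarantee for it needs a further assumption on the league.

Our lower bounds are worst-case statements about global minimizers of (2)–(4), with small constants. They do not apply to all learning algorithms. Theorem 2 also leaves open the factorized estimator on clean data with very small $\lambda_V$, outside cases (i)–(iii).

## 7 Appendix: Proofs

We use the following elementary bounds throughout. For every $M$, we have $|M_{ij}|\le\|M\|_F\le\|M\|_*$ and $\sum_j|M_{jj}|\le\|M\|_*$. If $N$ has zero diagonal, the triangle inequality in $L^2$ gives

$$\big(\mathbb E f_{w,N}^2\big)^{1/2}\le C\big(\|w\|_2/\sqrt n+\|N\|_F/n\big).\tag{5}$$

### 7.1 Proof of Lemma 1

Rescale so that $\tau=1$. In this proof constants may also depend on $K$ and $p$.

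**The ladder.** Define *rungs* by $(X_r,Y_r)=(4^r,1)$ for $1\le r\le r_0$, and by $(X_r,Y_r)=(4^{r_0+mi},4^j)$ for $r=r_0+m(i-1)+j$ with $i,j\in[m]$. Then $X_r\ge Y_r\ge1$ and

$$X_{r+1}Y_{r+1}\ge4X_rY_r>2X_rY_r+Y_r^2.\tag{6}$$

**A random roster.** Draw the following players independently and uniformly from the stated classes:

- $2L$ players from $[n]$, forming teams $I^0$ and $J^0$;
- a team $D$ with one star of tier $0$, one player of style $-1$ and $L-2$ players of style $0$;
- a star $a_r$ of tier $r$, for each $1\le r\le\min(H,r_0)$;
- two *kits*, one for odd rungs and one for even rungs. Each has two stars $b,b'$ of tier $0$, three players $a_0,q,q'$ of style $-1$, and a set $Z$ of $L-3$ players of style $0$.

On a rung $r>r_0$, let $a_r,b,b'$ instead be reserve stars with factors $X_r,Y_r,Y_r$. There are enough reserves for odd and even rungs to use different players.

Each style has at least $n/5$ regular players. Let $\mathcal G$ be the event that the drawn players are distinct, that $I^0$ and $J^0$ contain no star, and that $|f(I^0,J^0)|\ge1$. By (a),

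$$\mathbb P(\mathcal G)\ge1/K-6Lp-o(1)\ge1/(2K)-o(1).$$

For rung $r$ and $a\in\{a_0,a_r\}$, use the players of that rung to form the teams

$$G^r_{11}(a)=Z\cup\{a,b,b'\},\qquad G^r_{10}(a)=Z\cup\{a,b,q'\},$$
$$G^r_{01}(a)=Z\cup\{a,q,b'\},\qquad G^r_{00}(a)=Z\cup\{a,q,q'\}.$$

On $\mathcal G$, each of the following is a game between disjoint teams.

1. $G^1_{10}(a_1)$ and $G^1_{01}(a_1)$ beat $I^0$ and $J^0$, because the winners have $S_1>0$.
2. $G^r_{11}(a_0)$ and $G^r_{00}(a_0)$ beat $D$, and $D$ beats $G^r_{10}(a_0)$ and $G^r_{01}(a_0)$. The first team has $S_1>0$. The other four have $S_1=0$ and, in order of appearance, $S_2=0,-1,-2Y_r,-2Y_r$.
3. $I^0$ and $J^0$ beat $G^r_{00}(a_r)$, which has $S_1=0$ and $S_2=-2X_r$.
4. For $r<H$, $G^{r+1}_{10}(a_{r+1})$ and $G^{r+1}_{01}(a_{r+1})$ beat $G^r_{11}(a_r)$, by (6).

**The model nearly respects these games.** Put $t_r=2^{r/2}/100$. Call a game in item 1 *violated* if $yf<0$, and a game in items 2–4 violated if $yf<-t_r$.

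Suppose $2L$ players are drawn independently from classes of sizes $n_1,\dots,n_{2L}$. They are distinct and form a game in a given set $\mathcal B$ with probability at most $\mathbb P(\mathcal B)\prod_i(n/n_i)$. For a game of rung $r$ without reserves, this product is at most $Cr^4$.

Write $H'=\min(H,r_0)$. The probability that $\mathcal G$ holds and some listed game without reserves is violated is at most

$$Cc+\sum_{r\le H'}Cr^4\min\{c,\ Kt_r^{-1/2}+\zeta\}\le C\big(\sqrt c+\zeta H'^5\big).$$

Here we used $\min(c,a+\zeta)\le\sqrt{ca}+\zeta$ and $\sum_rr^42^{-r/8}<\infty$. In both cases of the lemma, $\zeta H'^5\le c$ for large $n$. So the bound is less than $1/(4K)$ when $c$ is small.

Reserves occur only when $\zeta\le n^{-2L}/2$, and only in games with $r\ge r_0$. For these, (b) gives $\mathbb P(yf<-t_r)<n^{-2L}$. Every game has probability at least $n^{-2L}$, so none of them is violated. We may therefore fix a roster in $\mathcal G$ with no violated game.

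**Doubling.** Let $W=M+M^\top$. By (1),

$$s(G^r_{11}(a))+s(G^r_{00}(a))-s(G^r_{10}(a))-s(G^r_{01}(a))=W_{bb'}+W_{qq'}-W_{bq'}-W_{qb'}.$$

The right side does not depend on $a$. Taking $a=a_0$ and using item 2 shows that it is at least $-4t_r$.

Put $z=\min\{s(I^0),s(J^0)\}$ and $d_r=\min\{s(G^r_{10}(a_r)),s(G^r_{01}(a_r))\}-z$. Item 1 and $|f(I^0,J^0)|\ge1$ give $d_1\ge1$. Taking $a=a_r$ in the identity and using item 3 gives $s(G^r_{11}(a_r))-z\ge2d_r-5t_r$. Item 4 then gives $d_{r+1}\ge2d_r-6t_r$. Hence

$$d_H\ge2^{H-1}\Big(1-\sum_{r\ge1}6t_r2^{-r}\Big)\ge0.85\cdot2^{H-1}.$$

Since $d_H$ is the value of $f$ on a game, the bound on $\max|f|$ follows.

Finally, on rung $H$, items 2 and 3 give

$$W_{a_Hb}-W_{a_Hq}-W_{a_0b}+W_{a_0q}=\big[s(G^H_{10}(a_H))-s(G^H_{00}(a_H))\big]-\big[s(G^H_{10}(a_0))-s(G^H_{00}(a_0))\big]\ge d_H-3t_H\ge2^{H-2}.$$

The left side is a signed sum of eight entries of $M$, so $\|M\|_*\ge2^{H-5}$. ∎

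### 7.2 Uniform convergence

We need bounds that hold for unrestricted $w$. For an interval $U$, let $U^t$ be its closed $t$-neighborhood. For a model, put

$$\sigma_1=\|w\|_2/\sqrt n,\qquad\sigma_2=\|M\|_*/n,\qquad\sigma=\sigma_1+\sigma_2.$$

**Lemma 2.** *In any league and at any noise level, (E1) below holds with probability $1-o(1)$. If $T\ge n\log^2n$ and $n$ is large, then (E1)–(E3) hold together with probability at least $0.99$. Each statement is uniform over models, intervals $U$, integers $k\ge1$ and reals $t>0$.*

- *(E1) If $\operatorname{rank}M\le k$, then $|\mathbb P(of\in U)-\hat{\mathbb P}(of\in U)|\le C\sqrt{nk/T}$.*
- *(E2) $|\mathbb E[of]-\hat{\mathbb E}[of]|\le C\sigma\sqrt{n\log n/T}$.*
- *(E3) $\mathbb P(of\in U)\le\hat{\mathbb P}(of\in U^t)+\Delta$ and $\hat{\mathbb P}(of\in U)\le\mathbb P(of\in U^t)+\Delta$, where*
$$\Delta=C\sqrt{n/T}+C\Big(\frac{\|M\|_*}{t\sqrt{nT}}\Big)^{1/2}.$$

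**Proof.** Write a matrix of rank at most $k$ as a product of two factors. The condition $of(x)\in U$ then consists of two polynomial inequalities of degree two in $O(nk)$ real parameters. Such a class has VC dimension $O(nk)$ [17].

For VC dimension $d$, the expected uniform deviation is $O(\sqrt{d/T})$ [18]. By McDiarmid's inequality, the deviation exceeds its mean by $\sqrt{nk/T}$ with probability at most $e^{-2nk}$. Summing over $k$ proves (E1).

Next, $f_{0,M}(x)=\langle M,\Phi(x)\rangle$, where $\Phi(x)=\mathbf 1_I\mathbf 1_I^\top-\mathbf 1_J\mathbf 1_J^\top$. Order each team at random. Then $\Phi(x)$ is a signed sum of $2L^2$ matrix units, each placed uniformly on the diagonal or uniformly off it.

Fix one of these units and sum it over the sample with independent standard Gaussian multipliers. Given the sample, the sum has independent $N(0,\nu_{ij})$ entries, where $\nu_{ij}$ counts the visits to $(i,j)$. By [19, Theorem 3.1], its expected operator norm is at most

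$$C\Big(\max_i\big(\textstyle\sum_j\nu_{ij}\big)^{1/2}+\max_j\big(\sum_i\nu_{ij}\big)^{1/2}+\max_{i,j}(\nu_{ij}\log n)^{1/2}\Big).$$

By Chernoff's bound, the largest row or column count has expectation $O(T/n)$. For an off-diagonal unit, the largest entry count has expectation $O(T/n^2+\log n)$. So the expected norm is $O(\sqrt{T/n})$ for off-diagonal units and $O(\sqrt{T\log n/n})$ for diagonal ones. The same bounds hold for Rademacher multipliers.

Note that $f_{w,M}=f_{0,M+\operatorname{diag}w}$ and $\|M+\operatorname{diag}w\|_*\le n\sigma$. Apply symmetrization, contraction, nuclear–operator norm duality and Markov's inequality. With probability at least $0.995$, we obtain both (E2) and

$$\hat{\mathbb E}|f_{0,N}|\le\mathbb E|f_{0,N}|+C\|N\|_*/\sqrt{nT}\quad\text{for all }N\text{ with zero diagonal}.\tag{7}$$

For (E3), let $\mu=\|M\|_*/(t\sqrt{nT})$. We may assume $0<\mu\le1$. Put $k=\lceil\mu T/n\rceil$, and let $M'$ keep the top $k$ singular values of $M$. Let $N$ be the off-diagonal part of $M-M'$, and move the diagonal of $M-M'$ into $w$.

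Then $f=f'+f_{0,N}$, where $f'$ has rank at most $k$. Also $\|N\|_F\le\|M\|_*/\sqrt k$ and $\|N\|_*\le2\|M\|_*$. By (5) and (7), both $\mathbb E|f_{0,N}|$ and $\hat{\mathbb E}|f_{0,N}|$ are at most $Ct\sqrt\mu$.

So under either measure, $|f_{0,N}|\le t/2$ outside a set of mass $C\sqrt\mu$. Apply (E1) to $f'$ and $U^{t/2}$, and use $\sqrt{nk/T}\le\sqrt\mu+\sqrt{n/T}$. ∎

### 7.3 Proof of Theorem 2

Throughout this subsection we work in the star league with $T\ge n\log^{11}n$ and $n$ large, and we assume (E1)–(E3).

**Lemma 3.** *For every $\beta\in(0,1)$ there are $\delta,p_0>0$, and for each $p\le p_0$ a constant $c>0$, such that $R(f)\ge c$ for every model that satisfies one of (i)–(iii) and*

$$\hat{\mathbb P}(of\ge\beta)\ge\beta,\qquad\hat{\mathbb E}\max(-of,0)\le1/\beta.\tag{8}$$

**Proof.** Put $\tau=\beta/2$. In case (i), (E3) gives

$$\mathbb P(of\ge\tau)\ge\beta-C\sqrt{\delta/\tau}-o(1)\ge\beta/2$$

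for small enough $\delta=\delta(L,\beta)$. Since $\rho<1/2$, it also gives

$$\mathbb P(yf<-t\tau)\le2\,\mathbb P(of<-t\tau)\le\frac4{\beta t\tau}+C\sqrt{\frac\delta{t\tau}}+C\sqrt{\frac nT}.$$

Thus conditions (a) and (b) of Lemma 1 hold with some $K=K(L,\beta)$ and $\zeta\le C\log^{-11/2}n$. In case (ii), (E1) gives the same conclusion. In case (iii), (E1) with $k=n$ gives it with $\zeta\le Cn^{-2L-1/2}$.

Set $p_0=1/(12LK)$ and suppose $R(f)<c$, with $c$ small enough for Lemma 1. In cases (i) and (ii), we may take $H=\lceil B\log n\rceil$ for any fixed $B$, because $\zeta H^5\to0$. For large $B$ this contradicts the polynomial bound on $\|M\|_*$.

In case (iii), both $\|M\|_*$ and $\max|f|$ are at least $\tau2^{m^2-5}$. For small $c$, this contradicts $\|M\|_*\le2^{cn^2}$. If instead $\rho>0$, it implies $\mathbb P(of\le-\tau2^{m^2-5})\ge\rho n^{-2L}$. But (8) and (E1) bound this probability by $o(n^{-2L})$. ∎

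A heavily regularized minimizer need not satisfy (8). The next lemma handles that case.

**Lemma 4.** *There are $\beta_0,\eta,p_0>0$, depending only on $L$, $\ell$ and $\rho$, such that for $p\le p_0$ every minimizer of (2), (3) or (4) with $\sigma>0$ satisfies*

$$\hat R_\ell(f)\le\ell(0)-\beta_0\qquad\text{or}\qquad\mathbb P(|f|\ge\eta\sigma)\ge\eta.$$

**Proof.** We compare the minimizer with a simple model whose norms are no larger.

*Two reference models.* Let $u_j$ be the increasing affine function of $j$ with $\sum_ju_j=0$ and $\sum_ju_j^2=n$. Let $g_1=f_{u,0}$. Let $g_2=f_{0,Q}$, where $Q=\frac12(\mathbf 1+u)(\mathbf 1+u)^\top$ has nuclear norm $n$. Writing $u(I)=\sum_{j\in I}u_j$, we have

$$g_2=Lg_1+\tfrac12\big(u(I)^2-u(J)^2\big).$$

On games without stars, $yg_1\ge0$.

For a uniform player, $u_j$ converges in law to a uniform variable $\mathsf U$ on $[-\sqrt3,\sqrt3]$, independent of $j\bmod3$. Let $\psi(z)=\mathbb E\operatorname{sgn}(z+\Sigma)$, where $\Sigma$ is a sum of $2L-1$ independent copies of $\mathsf U$. Since $\Sigma$ is symmetric and unimodal, $\psi$ is odd, and it is nondecreasing and concave on $[0,\infty)$. Therefore

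$$\gamma:=2L\,\mathbb E[\mathsf U\psi(\mathsf U)]\ge2L\,\psi(\sqrt3)/\sqrt3>0.$$

Up to errors $O(p)+o(1)$, we have $\mathbb E[yg_1]=\gamma$ and $\mathbb E[yg_2]=L\gamma$. The quadratic term of $g_2$ drops out by the symmetry $\mathsf U\to-\mathsf U$.

Up to the same errors, uniformly in $j$, we also have $|\mathbb E[y\mid j\in I]|\le\psi(\sqrt3)$. To see this, discard the event that another player in the game is a star. If $j$ is regular, the conditional mean is $\psi(u_j)$. If $j$ is a star, the outcome is the sign of the teammates' total style, which is symmetric, unless that total is zero. When it is zero, the conditional mean is again $\psi(u_j)$.

Now use $L\ge3$ and $\mathbb E[yf_{d,0}]=\frac{2L}n\sum_jd_j\,\mathbb E[y\mid j\in I]$. For small $p$ and every $d\in\mathbb R^n$ we get

$$\mathbb E[yg_1]\ge0.9\gamma,\qquad\mathbb E[yg_2]\ge2.9\gamma,\qquad|\mathbb E[yf_{d,0}]|\le1.8\gamma\|d\|_1/n.\tag{9}$$

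*Comparison.* Let $\alpha=-\ell'(0)$ and let $\sigma_0>0$ be a small constant. Put $\theta=\min(1,\sigma_0/\sigma)$ and $g=\theta(\sigma_1g_1+\sigma_2g_2)$. Neither norm of $g$ exceeds that of $f$, and its matrix is positive semidefinite of rank at most one. So $\hat R_\ell(f)\le\hat R_\ell(g)$ in each of (2)–(4).

We have $|g|\le C\theta\sigma\le C\sigma_0$ and $\mathbb E[og]=(1-2\rho)\mathbb E[yg]$. For small enough $\sigma_0$, differentiability at $0$, (E2) and (9) give

$$\hat R_\ell(f)\le\ell(0)-\alpha(1-2\rho)\,\theta\gamma\,(0.8\sigma_1+2.8\sigma_2).$$

If $\sigma\ge\sigma_0$, this is the first alternative. Otherwise $\theta=1$. Convexity gives $\hat R_\ell(f)\ge\ell(0)-\alpha\hat{\mathbb E}[of]$, so by (E2),

$$\mathbb E[yf]\ge\gamma(0.7\sigma_1+2.7\sigma_2).\tag{10}$$

*The correlation cannot come from a few games.* Let $S=\{j:|M_{jj}|>\sigma/\sqrt\eta\}$, so that $|S|\le\sqrt\eta\,n$. Let $f_1$ be $f$ with these diagonal entries set to zero. By (9) and (10), $\mathbb E|f_1|\ge0.7\gamma\sigma$. By (5) and the cap on the remaining diagonal entries, $\mathbb Ef_1^2\le C\sigma^2/\sqrt\eta$.

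Suppose $\mathbb P(|f|\ge\eta\sigma)<\eta$. We bound the contributions to $\mathbb E|f_1|$ as follows.

- On games that avoid $S$ we have $f_1=f$. By Cauchy–Schwarz, these games contribute at most $\eta\sigma+C\eta^{1/4}\sigma$.
- Games that meet $S$ have probability at most $2L\sqrt\eta$. By (5), the vector $w$ and the off-diagonal entries contribute at most $C\eta^{1/4}\sigma$ on them.
- A given $j\notin S$ appears in a game that meets $S$ with probability at most $C\sqrt\eta/n$. So the remaining diagonal entries contribute at most $C\sqrt\eta\,\sigma$ on those games.

Thus $0.7\gamma\le C\eta^{1/4}$, which is false for small $\eta$. ∎

**Proof (of Theorem 2).** If $\sigma=0$, then $f=0$ and $R(f)=1$. Otherwise apply Lemma 4.

In the first alternative, the bounds $\ell\ge0$ and $\ell(z)\ge\ell(0)-\alpha z$ give

$$\hat{\mathbb P}\Big(of\ge\frac{\beta_0}{2\alpha}\Big)\ge\frac{\beta_0}{2\ell(0)},\qquad\hat{\mathbb E}\max(-of,0)\le\frac{\ell(0)}\alpha.$$

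So (8) holds with a $\beta$ that does not depend on $p$, and Lemma 3 applies.

In the second alternative, take $\tau=\eta\sigma$. Since $\mathbb E|f|\le C\sigma$, conditions (a) and (b) of Lemma 1 hold with $\zeta=0$ and some $K=K(L,\eta)$. Decrease $p_0$ to at most $1/(12LK)$. If $R(f)<c$, then $n\sigma\ge\|M\|_*\ge\eta\sigma2^{m^2-5}$, which fails for large $n$. ∎

### 7.4 Proof of Theorem 1

**Lemma 5.** *(Memorization). For every $L\ge3$ and $\delta_1>0$ there are $p_1,c_1>0$ with the following property. Let $p\le p_1$, let $n$ be large, and observe $T$ clean comparisons from the star league, where $n\log^{11}n\le T\le c_1n^2$. With probability at least $0.99$, some $M_0$ with $\|M_0\|_*\le\delta_1\sqrt{nT}$ has $yf_{0,M_0}\ge1$ on every training game.*

**Proof.** Let $g_1=f_{u,0}$ be as above, and define the deficit $b(x)=(1-B\,y(x)g_1(x))_+$ for a constant $B\ge1$. On games without stars, $b\le1$, and $b=0$ unless $|g_1|\le1/B$. On all games, $b\le CB$. Hence

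$$\mathbb Eb^2\le C/B+CpB^2+o(1).$$

Choosing $B$ and then $p_1$ makes this as small as we wish. We will repair the deficits with a matrix of small Frobenius norm.

*Overlaps.* Call two training games adjacent if they share at least two players. Given one of the games, this has probability at most $\pi=C/n^2$. Let $\Lambda=L(L-1)$, and choose $c_1$ so that $\theta:=eT\pi\le1/(2\Lambda)$. Counting spanning trees shows that, given $x_t$, the expected number of connected sets of $s$ games containing game $t$ is at most

$$\binom T{s-1}s^{s-2}\pi^{s-1}\le\theta^{s-1}.\tag{11}$$

Let $s_t$ be the size of the component of game $t$. Then $\mathbb P(s_t\ge s\mid x_t)\le\theta^{s-1}$, so $\mathbb E[\Lambda^{s_t-1}\mid x_t]\le2$.

*Linear independence.* Let $\phi_t$ be the vector indexed by unordered pairs of players that is $+1$ on pairs within $I_t$, $-1$ on pairs within $J_t$, and zero elsewhere. It has $\Lambda$ nonzero entries. Vectors of non-adjacent games have disjoint supports.

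A minimal dependent set of the $\phi_t$ is therefore connected. Moreover, every player in one of its games also appears in another of them. Removing a leaf of a spanning tree leaves a connected set that contains all $2L$ players of the removed game. By (11), such a configuration exists with probability at most

$$\sum_{s\ge2}T\theta^{s-2}\cdot T\,(2Ls/n)^{2L}=O(T^2/n^{2L})=o(1).$$

So we may assume that the $\phi_t$ are linearly independent.

*The repair.* The Gram matrix of a component of size $s$ is a positive definite integer matrix. Its determinant is at least $1$ and its trace is $\Lambda s$. By the AM–GM inequality, its $s-1$ largest eigenvalues have product at most $e\Lambda^{s-1}$. So its smallest eigenvalue is at least $1/(e\Lambda^{s-1})$.

The equations $\langle\phi_t,z\rangle=y(x_t)b(x_t)$ therefore have a solution with

$$\|z\|_2^2\le e\sum_t\Lambda^{s_t-1}b(x_t)^2.$$

The right side has expectation at most $2eT\,\mathbb Eb^2$. If $\mathbb Eb^2$ is small enough, Markov's inequality gives $\|z\|_2\le\delta_1\sqrt T/2$ with probability at least $0.995$.

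Place $z$ in the strict upper triangle of a matrix $N$, and put $M_0=B\operatorname{diag}u+N$. Then $yf_{0,M_0}=Byg_1+b\ge1$ on the sample, and

$$\|M_0\|_*\le Bn+\sqrt n\,\|z\|_2\le\delta_1\sqrt{nT}.\qquad∎$$

**Proof (of Theorem 1).** Take $\delta$ from Theorem 2 with $\rho=0$, small enough for all three losses. Take $\delta'$ from Lemma 3 with $\beta=1/2$. Neither depends on $p$. Put $\delta_1=\min(\delta/4,\delta')$, and choose $p$ small enough for Theorem 2 and Lemmas 3 and 5. With probability at least $0.98$, (E1)–(E3) hold and $M_0$ exists.

Let $(w,M)$ be a minimizer as in the theorem. If $\|M\|_*\le\delta\sqrt{nT}$, then Theorem 2(i) applies. So suppose $\|M\|_*=\kappa\delta_1\sqrt{nT}$ with $\kappa>4$.

For the hinge and squared hinge losses this is impossible. The model $(0,M_0)$ has zero training loss and strictly smaller nuclear norm.

For the logistic loss, comparison with $(0,\kappa M_0)$ gives $\hat R_\ell(f)\le\ell(\kappa)$. Consequently

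$$\hat{\mathbb P}(yf<\kappa/2)\le\frac{\ell(\kappa)}{\ell(\kappa/2)}\le2e^{-\kappa/2}<\frac12,\qquad\hat{\mathbb E}\max(-yf,0)\le\ell(\kappa)\le1.$$

So $f/\kappa$ satisfies (8) with $\beta=1/2$, and its matrix has nuclear norm at most $\delta'\sqrt{nT}$. Lemma 3 gives $R(f)=R(f/\kappa)\ge c$. ∎

### 7.5 Proof of Theorem 3 and Corollary 1

**Part 1.** The system $y(x)\langle M,\Phi(x)\rangle\ge1$, taken over all games, is solved by a large multiple of $M^*+\operatorname{diag}w^*$. Each row has $2L^2$ nonzero coefficients, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, a basic solution has entries at most $(2L^2+1)^{n^2/2}$ in absolute value. Its nuclear norm is therefore at most $2^{Cn^2}$.

If $\lambda_V<2^{-Cn^2}/T$, the optimal value of (2) is below $1/T$. So every minimizer predicts all training games correctly, and (E1) with $k=n$ applies.

**Part 2.** This is (E1) with $U=(-\infty,0]$.

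**Part 3.** For $(i,j)\in[n]^2$, let $S(i,j)=w_i^*+w_j^*+\|v_i+v_j\|_2^2$. Let $F(z)$ be the fraction of ordered pairs with $S<z$, and put $P_{ij}=F(S(i,j))$.

The winner of a game never has the smaller value of $P$. Teams with equal scores must intersect, so every value of $S$ has mass at most $3/n$. Hence, for fixed $\gamma>0$, the two teams of a game have values of $P$ within $\gamma$ of each other with probability at most $2\gamma+O(1/n)$.

The rows of $S$ lie in a vector space of dimension at most $k+2$, and $F$ is nondecreasing. So the rows of $P$ have pseudo-dimension at most $k+2$. By [20], a $[0,1]$-valued class of pseudo-dimension $d$ has an $\eta$-net in $L^1$ of size at most $e(d+1)(2e/\eta)^d$.

Replace each row of $P$ by a nearest element of a $\gamma^2$-net. The resulting matrix has entries in $[0,1]$, and its rank is bounded in terms of $k$ and $\gamma$. Delete its diagonal and divide by $2\gamma$ to obtain $M_1$. Then $\|M_1\|_*\le Bn$ for some $B=B(k,\gamma)$, and

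$$\mathbb E(1-yf_{0,M_1})_+\le2\gamma+2\gamma+o(1)\le5\gamma.\tag{12}$$

Since $|f_{0,M_1}|\le1/\gamma$, Hoeffding's inequality shows that its training loss is at most $6\gamma$ with probability $1-o(1)$.

Take $\lambda_V=\gamma/(Bn)$. Every minimizer of (2) then has $\hat R_\ell(f)\le7\gamma$ and $\|M\|_*\le7Bn$. By (E3),

$$R(f)\le\hat{\mathbb P}(yf\le1/2)+o(1)\le14\gamma+o(1).$$

Choose $\gamma=\epsilon/15$. ∎

**Proof (of Corollary 1).** The upper bounds follow from (12) and Part 1. For the lower bound, take $c$ from Lemma 1 with $K=2$. By Markov's inequality, a model with hinge risk at most $\min(c,1/4)$ satisfies (a)–(c) with $\tau=1/2$ and $\zeta=0$. Hence $\|M\|_*\ge2^{m^2-6}$. ∎
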